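# The Price of Pairwise Voting in Ultrahigh-Dimensional Multiclass Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear discriminant problem with $K$ classes can be solved jointly, or by letting two-class rules vote. We determine how the two approaches compare when $K$ diverges, measuring a classifier by the ratio of its error to the Bayes error. If every two-class linear rule has ratio at most $1+\varepsilon$, the vote has ratio at most $\cosh(C\sqrt{\varepsilon\log K})$, in any dimension and for any separated means. Under pairwise sparsity, a loss of this form is unavoidable for every pairwise method whose linear rules are accurate on their own two-class problems. The loss can be removed by jointly calibrating only $K-1$ two-class fits, whatever method produced them. With $p$ features, $s$ relevant features per pair and $m$ observations per class, the calibrated classifier attains the minimax ratio $1+\Theta(s\log p/m)$, which does not involve $K$. Matching the Bayes error therefore takes $m\gg s\log p$ for joint classification and $m\gg s\log p\,\log K$ for pairwise classification.

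**Keywords:** Bayes Error; Gaussian Anti-concentration; Minimax Rate; Multi-class Linear Discriminant Analysis; Pairwise Voting

## 1. INTRODUCTION

Linear discriminant analysis (LDA) with two classes and ultrahigh dimensional features is well understood. Sparse procedures were developed by Fan and Fan (2008), Shao et al. (2011), Cai and Liu (2011), Fan et al. (2012) and Mai et al. (2012), and Cai and Zhang (2019) obtained minimax rates. Applications such as character recognition, however, have many classes. Their Bayes error may also be very small, so that a small excess error says little. The natural target is then an error whose *ratio* to the Bayes error tends to one.

Pan, Wang and Li (2016) treated many classes by fitting a sparse rule to each pair and selecting the class with the most wins, a voting scheme that goes back to Friedman (1996). Only each pair needs to be separated by few features, and the total number of relevant features may be large. They proved consistency of screening and of coefficient estimation. In closing, they asked whether the pairwise or the joint solution is better in ultrahigh dimension, and anticipated that essentially any good two-class method would remain optimal after pairwise extension. They left open the behavior of the risk when the Bayes error vanishes, and how to avoid fitting a quadratic number of rules.

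Existing multi-class theory does not decide these questions. The closest result is that of Luo and Qi (2017, Theorem 3.2). For classifiers assembled from pairwise linear rules, they bound the relative excess error by $O_p(K^2\sqrt{t\log(1/t)})$, where $t$ measures the error of the estimated discriminant functions. Mai et al. (2019) and Cai and Zhang (2019) study joint sparse rules. Bing et al. (2026) bound the absolute excess error by a sum of squared estimation errors over all classes. Abramovich and Pensky (2019) give separation conditions under which the error is small with many classes.

Outside LDA, Diakonikolas et al. (2026) analyze voting among halfspaces under adversarial labels, with a loss polynomial in $K$. Beygelzimer et al. (2009) construct tournaments whose absolute regret is within a constant of the binary regret. Their binary problems are formed by filtering many classes, so two-class LDA theory does not apply to them.

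Our answer has three parts.

(a) Voting inflates a small two-class relative error by a factor of order at most $\log K$. This requires no sparsity, no condition on the covariance and no lower bound on the Bayes error.

(b) A joint calibration of $K-1$ two-class fits removes this factor, at an additive cost that does not depend on the dimension. Under pairwise sparsity it attains the minimax rate, which is free of $K$.

(c) No pairwise method with accurate linear comparisons can avoid the factor $\log K$. There is a range of sample sizes in which every two-class rule and the joint rule are asymptotically optimal, while the error of the vote is an unbounded multiple of the Bayes error.

Thus good two-class methods do extend optimally to many classes, but voting does not accomplish this.

Section 2 states the methods and theorems. Section 3 explains the loss through an example, and Section 4 discusses what remains open. The proofs are in the appendices.

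## 2. PAIRWISE AND JOINT CLASSIFICATION

There are $K\ge2$ equally likely classes. Class $k$ has law $P_k=N(\mu_k,\Sigma)$ on $\mathbb R^p$, with density $f_k$. Write $\|u\|_\Sigma^2=u^\top\Sigma u$ and
$$\gamma_{kl}=\mu_k-\mu_l,\qquad \beta_{kl}=\Sigma^{-1}\gamma_{kl},\qquad \Delta_{kl}=\|\beta_{kl}\|_\Sigma,\qquad \bar\mu_{kl}=(\mu_k+\mu_l)/2 .$$
The log-likelihood ratio is $L_{kl}(x)=\log\{f_k(x)/f_l(x)\}=\beta_{kl}^\top(x-\bar\mu_{kl})$. **We assume throughout that $\Delta_{kl}\ge1$ for all $k\ne l$.**

A training sample has $m\ge2$ observations per class and total size $n=Km$. Its class means are $\hat\mu_k$, and its unbiased pooled covariance is $\hat\Sigma$.

Given the training data, a classifier $g$ has error $R(g)=K^{-1}\sum_kP_k(g\neq k)$. With $R^*$ the Bayes error, its *relative regret* is
$$\rho(g)=\frac{R(g)}{R^*}-1=\frac1{KR^*}\int\Big\{\max_kf_k(x)-f_{g(x)}(x)\Big\}dx. \tag{2.1}$$
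We write $\phi$ and $\Psi$ for the standard normal density and upper tail. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

### 2.1. Pairwise Voting

A *comparison* of classes $k$ and $l$ is a nonzero affine function $H_{kl}=-H_{lk}$. We say that $k$ *beats* $l$ at $x$ if $H_{kl}(x)>0$. The two-class Bayes error is $\Psi(\Delta_{kl}/2)$, so the comparison has relative regret
$$\rho_{kl}=\frac{P_k(H_{kl}<0)+P_l(H_{kl}>0)}{2\Psi(\Delta_{kl}/2)}-1 .$$
The voting classifier, with ties broken arbitrarily, is
$$g_{\rm vote}(x)=\arg\max_k\sum_{l\ne k}I\{H_{kl}(x)>0\}. \tag{2.2}$$

**Theorem 1.** *If $\rho_{kl}\le\varepsilon$ for all $k\neq l$, where $0<\varepsilon\le1/2$, then*
$$\rho(g_{\rm vote})\le\cosh\big(C\sqrt{\varepsilon\log K}\big)-1 .$$
*In particular, $\rho(g_{\rm vote})\le C\varepsilon\log K$ when $\varepsilon\log K\le1$.*

Appendix A contains the proof. The theorem is deterministic, so it applies to any two-class linear method. Compared with the bound of Luo and Qi (2017), it replaces $K^2$ by $\log K$ and a square-root dependence on the two-class error by a linear one.

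### 2.2. Calibration Method

Suppose that only $H_{21},\dots,H_{K1}$ have been fitted. Let $a_2,\dots,a_K$ be their gradients and let $V$ be the span of these vectors. We calibrate them on an independent training sample. Fix $\alpha\in(0,1/2]$, and put $\ell=\log(K/\alpha)$ and $\hat\gamma_k=\hat\mu_k-\hat\mu_1$. For $k\ge2$ define
$$\tilde\beta_k=\frac{a_k^\top\hat\gamma_k}{\|a_k\|^2_{\hat\Sigma}}\,a_k,\qquad \tau_k=C_0\Big(\sqrt{\ell/m}+\|\tilde\beta_k\|_{\hat\Sigma}\sqrt{\ell/n}\Big),$$
where $C_0$ is a sufficiently large absolute constant. Then solve
$$\hat\beta_k=\arg\min_{\beta\in V}\|\beta-\tilde\beta_k\|_{\hat\Sigma}\quad\text{subject to}\quad|a_j^\top(\hat\Sigma\beta-\hat\gamma_k)|\le\tau_k\|a_j\|_{\hat\Sigma},\quad j=2,\dots,K. \tag{2.3}$$
This convex quadratic program has at most $K-1$ variables. It is almost surely feasible, because $\hat\Sigma$ is positive definite on $V$. With $\hat\beta_1=0$, the calibrated classifier is
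$$g_{\rm cal}(x)=\arg\max_k\ \hat\beta_k^\top\{x-(\hat\mu_k+\hat\mu_1)/2\}. \tag{2.4}$$

**Theorem 2.** *Suppose that $\rho_{k1}\le\varepsilon$ for $k=2,\dots,K$. Let $D=\max_{k,l}\Delta_{kl}$ and*
$$\delta^2=\varepsilon+D^2\Big(1+\frac{D^2}K\Big)\frac{\log(K/\alpha)}m .$$
*If $\delta\le c$, then $\rho(g_{\rm cal})\le C\delta^2$ with probability at least $1-\alpha$.*

This is proved in Appendix B. The two-class regret $\varepsilon$ is passed on with no factor depending on $K$. The additional term involves neither $p$ nor the conditioning of $\Sigma$.

**Remark 1.** The constraint in (2.3) is borrowed from Cai and Liu (2011), with the fitted directions in place of the coordinate axes. Here its purpose is to remove the bias of one fit along the directions found by the other fits. Setting $\tau_k=0$ would give ordinary LDA on the $K-1$ scores. Staying close to $\tilde\beta_k$ is what allows $m$ to be much smaller than $K$.

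### 2.3. Minimax Properties

We now specialize to the pairwise sparse model, under the following conditions.

- **(C1)** (*Dimensions*) $p\ge\max(n,s^2)$, $s\ge60(\log K)^3$, and $K\ge K_0$ for a sufficiently large absolute constant $K_0$.
- **(C2)** (*Sparse Pairs*) Every $\beta_{kl}$ has at most $s$ nonzero entries.
- **(C3)** (*Regularity*) $1\le\Delta_{kl}^2\le\min(K,s)$ for all $k\ne l$, and the eigenvalues of $\Sigma$ lie in $[\Lambda^{-1},\Lambda]$ for a fixed $\Lambda\geq1$.

Condition (C1) allows $K$, $s$ and $\log p$ all to grow as powers of $n$. Under (C2) the supports may differ from pair to pair. Condition (C3) allows the Bayes error to be exponentially small, and imposes no minimum size on the nonzero coefficients. Let $\mathcal P$ be the set of models satisfying (C2) and (C3), and put
$$\varepsilon_n=\frac{s\log p}{m}.$$

**Theorem 3.** *Assume (C1).*

*(a) Suppose $\varepsilon_n\le c$. Fit $H_{21},\dots,H_{K1}$ on half of the sample by the linear program (C.1), and calibrate on the other half. For every model in $\mathcal P$, we have $\rho(g_{\rm cal})\le C\varepsilon_n$ with probability at least $1-1/p$. Here $c$ and $C$ depend only on $\Lambda$.*

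*(b) For every classification method there is a model in $\mathcal P$, with $\Sigma=I$, under which $\rho(g)\ge c\min(\varepsilon_n,1)$ with probability at least $1/4$.*

The proof is in Appendix C. The minimax relative regret is thus of order $s\log p/m$, the familiar two-class rate.

### 2.4. The Price of Voting

We call a method *pairwise* if it has two properties.

1. Each comparison $H_{kl}$ is computed from $\hat\mu_k$, $\hat\mu_l$ and the within-class residuals of the whole sample.
2. The final classifier $g$ selects $l$ whenever $l$ beats every other class.

A comparison may therefore use all observations of its two classes, as well as the pooled covariance. It may also be randomized, know $\Sigma$, and use an algorithm that depends on the pair. The second property holds for (2.2) and for every knockout tournament. The procedure of Pan, Wang and Li (2016) is pairwise in this sense.

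**Theorem 4.** *Assume (C1).*

*(a) Suppose $\varepsilon_n\le c$, and fit all comparisons by (C.1). For every model in $\mathcal P$, with probability at least $1-1/p$,*
$$\max_{k\neq l}\rho_{kl}\le C\varepsilon_n\quad\text{and}\quad\rho(g_{\rm vote})\le\cosh\big(C\sqrt{\varepsilon_n\log K}\big)-1 .$$
*Here $c$ and $C$ depend only on $\Lambda$.*

*(b) For every pairwise method there is a model in $\mathcal P$, with $\Sigma=I$, under which, with probability at least $1/4$,*
$$\max_{k\ne l}\rho_{kl}>\tfrac12\quad\text{or}\quad\rho(g)\ge\cosh\big(c\sqrt{\min(\varepsilon_n,1)\log K}\big)-1 .$$

We prove this in Appendix D. By part (b), a pairwise method either fails on one of its own two-class problems or suffers the loss allowed by Theorem 1. In particular, Theorem 1 is sharp up to the constant inside the hyperbolic cosine.

Call a classifier *asymptotically optimal* if $\rho(g)\to0$ in probability, uniformly over $\mathcal P$. For a set of comparisons, require the same of $\max_{k\ne l}\rho_{kl}$. Theorems 3 and 4 immediately give the following.

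**Corollary 1.** *Along any sequence satisfying (C1), an asymptotically optimal classifier exists if and only if $m/(s\log p)\to\infty$. A pairwise method whose comparisons and final classifier are both asymptotically optimal exists if and only if $m/(s\log p\,\log K)\to\infty$.*

**Remark 2.** Take $K\asymp s\asymp n^{1/3}$ and $\log p\asymp n^{1/3}/\sqrt{\log n}$. Then $\varepsilon_n\to0$, so the comparisons (C.1) and the calibrated classifier are asymptotically optimal. Yet for any pairwise method with asymptotically optimal comparisons, some models give $R(g)/R^*\ge\exp\{c(\log n)^{1/4}\}$ with probability at least $1/4-o(1)$.

**Remark 3.** Theorem 4 does not contradict the screening theorems of Pan, Wang and Li (2016). Their minimum-signal condition makes every relevant feature detectable within its own pair. In our hard models, a feature can be strong for some pairs and undetectably weak for others.

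## 3. AN EXPLANATORY EXAMPLE

This section describes the mechanism informally. Let $\Sigma=I$, and let $v_1,\dots,v_K$ be orthonormal vectors with entries $\pm s^{-1/2}$ on a common unknown set of $s$ features. Put $\mu_k=\mu_0+\lambda_kv_k$, where $\mu_0$ is unknown and dense. With $\theta\approx\sqrt{2\log K}$ and $\lambda=3\theta/2$, a class is *long* if $\lambda_k=\lambda$ and *short* if $\lambda_k=\lambda-h$.

For a long class $k$ and a short class $l$, write $\bar\lambda=\lambda-h/2$ and $Z_j=v_j^\top(x-\mu_0)$. Then
$$L_{kl}=\bar\lambda\,(Z_k-Z_l-h/2)+\tfrac h2\,(Z_k+Z_l-\bar\lambda).$$
The second term uses the features on which $v_k$ and $v_l$ agree. There the two means differ by only $h/\sqrt s$. If $h^2$ is a small multiple of $\varepsilon_n$, these features cannot be located from the two classes alone, and the second term is lost.

For the two-class problem the loss is mild. Its errors occur near $Z_k=Z_l=\bar\lambda/2$, where the lost term has size $h$, and the relative regret is of order $h^2$.

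In the $K$-class problem, the comparison matters only when $Z_k$ and $Z_l$ exceed the other coordinates, whose maximum is about $\theta$. There the lost term is about $h\theta/4$, of order $\sqrt{\varepsilon_n\log K}$. The other classes have moved the relevant part of the boundary to a place where the two-class rule is inaccurate. They also reveal the missing features, since $v_k-v_j$ is large on about half of them. Calibration uses this information.

## 4. CONCLUDING REMARKS

We have shown that pairwise voting costs a factor $\log K$ in sample size, and that $K-1$ two-class fits followed by a joint calibration avoid this cost. All the bounds are relative to the Bayes error, so they remain informative when it vanishes.

The results have several limits. The constants, including $K_0$, are not optimized, and we have not studied the size of the effect for moderate $K$. Theorem 4(b) concerns linear comparisons and classifiers that respect a unanimous winner. It therefore does not cover soft combinations, such as the coupling of Hastie and Tibshirani (1998), that may overrule one. Finally, the additive term in Theorem 2 depends on the largest distance between classes. A local version would be useful when only similar classes have sparse differences.

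## Appendix A. Proof of Theorem 1

After a linear change of variables we may take $\Sigma=I$. We use the standard bounds $y\Psi(y)\le\phi(y)\le(1+y_+)\Psi(y)$. Define
$$M_k=\max_{l\ne k}L_{lk},\qquad R_k=P_k(M_k>0).$$
Then $\sum_kR_k=KR^*$ and $R_k\ge\Psi(\Delta_{kl}/2)$ for every $l\ne k$.

The first lemma is a margin condition that is free of $K$ and proportional to the Bayes error. Its proof is the argument of Nazarov (2003), as used for polytopes by Klivans et al. (2008). A related density bound for Gaussian maxima appears in Chernozhukov et al. (2015).

**Lemma 1.** *(a) For $T\ge0$, $P_k(M_k>-T)\le e^{3T/2}R_k$.*

*(b) If $|\langle v,\beta_{lk}\rangle|\le B$ for all $l$, then the density of $M_k$ under $N(\mu_k+v,I)$ is at most $C_Be^{2|t|}R_k$ at almost every $t$. Here $C_B$ depends only on $B$.*

**Proof.** Write $x=\mu_k+v+Z$ with $Z$ standard normal, and put $n_l=\beta_{lk}/\Delta_{lk}$. The event $\{M_k\le t\}$ is the polyhedron $\{z:\langle n_l,z\rangle\le y_l\text{ for all }l\neq k\}$, where
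$$y_l=(t+\Delta_{lk}^2/2-\langle v,\beta_{lk}\rangle)/\Delta_{lk}.$$
Let $F_l$ be its intersection with the hyperplane $\langle n_l,z\rangle=y_l$, and let $\pi_l=P(Z\in F_l\mid\langle n_l,Z\rangle=y_l)$. The maximum defining $M_k$ is almost surely attained once, so its density at $t$ is $\sum_l\Delta_{lk}^{-1}\phi(y_l)\pi_l$.

The strip $\{z+rn_l:z\in F_l,\ r>0\}$ lies in $\{M_k>t\}$ and has probability $\Psi(y_l)\pi_l$. The point of the polyhedron nearest to $z+rn_l$ is $z$. Hence two strips can meet only if $n_l=n_j$ and $y_l=y_j$, which happens for finitely many $t$. For all other $t$ the density is at most
$$\max_l\frac{1+(y_l)_+}{\Delta_{lk}}\;P(M_k>t)\le\{3/2+(t+B)_+\}\,P(M_k>t).$$
Taking $v=0$, $B=0$ and integrating this hazard bound over $[-T,0]$ gives (a). For (b), combine it with $P(M_k>t)\le P_k(M_k>t-B)\le e^{3(|t|+B)/2}R_k$. ∎

Call $H_{kl}$ *$\delta$-accurate* if a positive multiple of it equals
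$$L_{kl}(x)+a+\langle u,x-\bar\mu_{kl}\rangle,\qquad u\perp\beta_{kl},\quad|a|\le\delta,\quad\|u\|\le\delta .$$

**Lemma 2.** *(a) If $\rho_{kl}\le\varepsilon\le1/2$, then $H_{kl}$ is $C\sqrt\varepsilon$-accurate.*

*(b) If $H_{kl}$ is $\delta$-accurate and $T\ge0$, then*
$$\int(f_k-f_l)\,I\{H_{kl}<0,\ L_{kl}>T\}\le12\delta^2\exp\{\delta^2-T^2/(8\delta^2)\}\,\Psi(\Delta_{kl}/2).$$
*In particular, $\rho_{kl}\le12\delta^2e^{\delta^2}$.*

**Proof.** We drop the subscripts $kl$.

(a) The two-class error is at most $1.5\Psi(1/2)<0.463$, so $H$ is not constant. Rescale it to $\langle\nu,x-\bar\mu\rangle+t$ with $\|\nu\|=1$, and put $y=\langle\nu,\beta\rangle/2\le\Delta/2$. The error is
$$\frac{\Psi(y+t)+\Psi(y-t)}2=\Psi(y)+\phi(y)\int_0^{|t|}e^{-z^2/2}\sinh(yz)\,dz. \tag{A.1}$$
It is at least $1/2$ if $y\le0$. So $y>0$ and $\Psi(y)\le(1+\varepsilon)\Psi(\Delta/2)<0.463$, which gives $y\ge0.09$. Integrating $\phi(z)/\Psi(z)\ge z$ over $[y,\Delta/2]$ gives $\Delta^2-4y^2\le8\varepsilon$. It follows that $\Delta\le Cy$.

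The last term of (A.1) is at most $\varepsilon\Psi(\Delta/2)$, and $\phi(y)\ge y\Psi(\Delta/2)$. Hence $y^2(1-e^{-t^2/2})\le\varepsilon$. If $y\ge1$, this implies $|t|\le3$. If $y<1$, the same bound follows from $\Psi(y-|t|)\le0.926$. Therefore $y^2t^2\le C\varepsilon$.

Multiplying $H$ by $\Delta^2/(2y)$ now gives the required form, with
$$\|u\|^2=\frac{\Delta^2}{4y^2}(\Delta^2-4y^2)\le C\varepsilon,\qquad a^2=\frac{t^2\Delta^4}{4y^2}\le C\varepsilon .$$

(b) Under $P_k$, the variable $L$ has density at most $\Delta^{-1}\phi(\Delta/2)e^{t/2}\le1.5\,\Psi(\Delta/2)e^{t/2}$. It is independent of $a+\langle u,x-\bar\mu\rangle\sim N(a,\|u\|^2)$. For $t\geq0$, the latter is below $-t$ with probability at most $2e^{-t^2/(4\delta^2)}$. Since $f_k-f_l\le Lf_k$, the integral is at most
$$3\Psi(\Delta/2)\int_T^\infty t\,e^{t/2-t^2/(4\delta^2)}dt .$$
Now use $t/2\le\delta^2+t^2/(8\delta^2)$. The bound on $\rho_{kl}$ follows by taking $T=0$ for both orders of the pair. ∎

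We now prove the theorem. By Lemma 2(a), all comparisons are $\delta$-accurate with $\delta=C\sqrt\varepsilon$. Put $T=\delta\sqrt{8\log K}$ and
$$\Gamma=\sum_{i\ne j}(f_i-f_j)\,I\{H_{ij}<0,\ L_{ij}>T\}.$$
Lemma 2(b) gives $\int\Gamma\le C\varepsilon K^{-1}\sum_{i\ne j}\Psi(\Delta_{ij}/2)\le C\varepsilon KR^*$. Whenever $j$ beats $i$, we have $f_i-f_j\le\Gamma+Tf_i$.

Fix a point at which no comparison vanishes. Suppose that the Bayes class is $k$ and the vote selects $l\ne k$. Then some class $j$ beats $k$ and either equals $l$ or is beaten by $l$. Otherwise $k$ would have more wins than $l$, an observation due to Landau (1953). Write $f_k-f_l=(f_k-f_j)+(f_j-f_l)$.

- If $L_{kj}\le T$, then $-T\le M_k\le0$ and $f_k-f_l\le2Tf_k+\Gamma$.
- If $L_{kj}>T$, then $Tf_j\le f_k-f_j\le\Gamma$, so $f_k-f_l\le3\Gamma$.

By (2.1) and Lemma 1(a),
$$\rho(g_{\rm vote})\le2T(e^{3T/2}-1)+C\varepsilon\le CT^2e^{3T/2}\le\cosh(C'T)-1 .\qquad∎$$

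## Appendix B. Proof of Theorem 2

The procedure is equivariant under invertible linear maps, so we again take $\Sigma=I$. The key fact is that score errors which are small *at every class mean* cause a regret with no factor of $K$.

**Lemma 3.** *Let $g=\arg\max_k(L_{k1}+\eta_k)$, where the $\eta_k$ are affine. Suppose that $\|\nabla\eta_k\|\le\delta$ and $|\eta_k(\mu_j)|\le\delta$ for all $j$ and $k$, where $0<\delta\le1$. Then $\rho(g)\le C\delta^2$.*

**Proof.** Suppose that the Bayes class at $x$ is $k$ and $g(x)=l\ne k$. Then $0\le L_{kl}\le\eta_l-\eta_k$.

- If $|\eta_k|\ge|\eta_l|$, then $|M_k|\le L_{kl}\le2|\eta_k|$ and $f_k-f_l\le f_k(e^{2|\eta_k|}-1)$.
- Otherwise $|M_l|=L_{kl}\le2|\eta_l|$ and $f_k-f_l\le f_l(e^{2|\eta_l|}-1)$.

Therefore
$$KR^*\rho(g)\le\sum_k\int f_k\,(e^{2|\eta_k|}-1)\,I\{|M_k|\le2|\eta_k|\}.$$
By convexity, $e^{2|\eta_k|}-1\le\delta e^{2|\eta_k|/\delta}$. The indicator is at most $\exp\{(6|\eta_k|-3|M_k|)/\delta\}$. So the $k$th integral is at most
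$$\delta\sum_\pm\int f_k\,e^{\pm8\eta_k/\delta}\,e^{-3|M_k|/\delta}.$$

The function $f_ke^{\pm8\eta_k/\delta}$ is at most $e^{40}$ times the density of $N(\mu_k+v,I)$, where $v=\pm8\nabla\eta_k/\delta$. Moreover,
$$|\langle v,\beta_{lk}\rangle|=8|\eta_k(\mu_l)-\eta_k(\mu_k)|/\delta\le16\quad\text{for all }l.$$
By Lemma 1(b), the $k$th integral is at most $C\delta R_k\int e^{(2-3/\delta)|t|}dt\le C\delta^2R_k$. Summing over $k$ proves the lemma. ∎

We verify the hypotheses of Lemma 3 in three steps. Normalize $\|a_j\|=1$, which does not change the procedure, and write $\beta_k=\beta_{k1}=\mu_k-\mu_1$. Let $\beta_k^\circ$ be the projection of $\beta_k$ on $V$, and let $b_k=\langle a_k,\beta_k\rangle a_k$. By Lemma 2(a),
$$\|\beta_k-\beta_k^\circ\|\le\|\beta_k-b_k\|\le C\sqrt\varepsilon. \tag{B.1}$$
Put $\omega=\sqrt{\ell/m}+D\sqrt{\ell/n}$, so that $\omega\le D\omega\le2\delta$.

**Step 1: concentration.** The matrix $\hat\Sigma$ is a normalized Wishart matrix with $K(m-1)\ge n/2$ degrees of freedom, independent of the sample means. Also $\dim V<K$. We use Gaussian tails, Bernstein's inequality and the operator norm bound for sample covariances (Vershynin, 2018, Theorems 2.8.1 and 4.6.1). With probability at least $1-\alpha/2$, for all $j,k$ and all $u,v\in V$,
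$$|u^\top(\hat\Sigma-I)v|\le C\sqrt{\ell/m}\,\|u\|\|v\|,\qquad|a_j^\top(\hat\gamma_k-\beta_k)|\le C\sqrt{\ell/m},$$
$$|a_j^\top(\hat\Sigma-I)\beta_k^\circ|\le C\|\beta_k\|\sqrt{\ell/n},\qquad|a_j^\top(\hat\Sigma-I)a_j|\le C\sqrt{\ell/n}.$$
We work on this event. Since $\delta$ is small, the norms $\|\cdot\|_{\hat\Sigma}$ and $\|\cdot\|$ agree on $V$ within a factor of 2.

**Step 2: slopes.** Step 1 gives $\|\tilde\beta_k-b_k\|\le C\omega$. By (B.1), $\tilde\beta_k$ is within $C\delta$ of both $\beta_k$ and $\beta_k^\circ$. Since $\|\beta_k\|\ge1$, we get $\|\tilde\beta_k\|_{\hat\Sigma}\asymp\|\beta_k\|$.

Because $a_j^\top\beta_k^\circ=a_j^\top\beta_k$, Step 1 shows that $\beta_k^\circ$ is feasible in (2.3) when $C_0$ is large. Hence $\|\hat\beta_k-\beta_k^\circ\|\le C\delta$, and $u_k=\hat\beta_k-\beta_k$ satisfies $\|u_k\|\le C\delta$. As $\hat\beta_k$ and $\beta_k^\circ$ are both feasible,
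$$|a_j^\top u_k|=|a_j^\top(\hat\beta_k-\beta_k^\circ)|\le2\tau_k\|a_j\|_{\hat\Sigma}+C\delta\sqrt{\ell/m}\le C\omega .$$
Consequently, for all $j,k\ge2$,
$$|\langle u_k,\beta_j\rangle|\le|\langle u_k,b_j\rangle|+\|u_k\|\,\|\beta_j-b_j\|\le CD\omega+C\delta\sqrt\varepsilon\le C\delta. \tag{B.2}$$

**Step 3: intercepts.** The $k$th score in (2.4) is $L_{k1}+\eta_k$, where $\eta_1=0$, $\nabla\eta_k=u_k$ and
$$\eta_k(\mu_j)=\langle u_k,\beta_j-\beta_k/2\rangle-\tfrac12\langle\hat\beta_k,\hat\mu_k+\hat\mu_1-\mu_k-\mu_1\rangle .$$
The first term is $O(\delta)$ by (B.2). The vector $\hat\beta_k$ is a function of $(\hat\gamma_k,\hat\Sigma)$, so it is independent of $\hat\mu_k+\hat\mu_1$. Outside a further event of probability $\alpha/2$, the second term is therefore at most $C\|\hat\beta_k\|\sqrt{\ell/m}\le C\delta$ in absolute value for all $k$. Lemma 3, applied with $C\delta$, completes the proof. ∎

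## Appendix C. Proof of Theorem 3

Step 1 proves part (a). Step 2 prepares two lemmas used in both lower bounds, and Step 3 proves part (b).

### Step 1: the upper bound

In this step constants may depend on $\Lambda$. We use the rule of Cai and Liu (2011), with the covariance pooled over all classes:
$$\check\beta_{kl}\in\arg\min\Big\{\|\beta\|_1:\|\hat\Sigma\beta-(\hat\mu_k-\hat\mu_l)\|_\infty\le C_1\sqrt{\log p/m}\Big\},\qquad H_{kl}(x)=\check\beta_{kl}^\top\Big(x-\frac{\hat\mu_k+\hat\mu_l}2\Big), \tag{C.1}$$
for $k>l$, where $C_1$ is a large constant. If the program has no nonzero solution, choose any comparison. We claim that for $\varepsilon_n\le c$,
$$P\Big(\max_{k\neq l}\rho_{kl}\le C\varepsilon_n\Big)\ge1-\frac1{2p}. \tag{C.2}$$

The argument is standard. Let $N=K(m-1)$. By Gaussian tails, Bernstein's inequality and $K\le p$, with probability at least $1-1/(8p)$ all pairs satisfy
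$$\|\hat\Sigma\beta_{kl}-(\hat\mu_k-\hat\mu_l)\|_\infty\le C\sqrt{\log p/m}+C\Delta_{kl}\sqrt{\log p/N}.$$
Since $\Delta_{kl}^2\le K$, every $\beta_{kl}$ is then feasible. So $u=\check\beta_{kl}-\beta_{kl}$ satisfies $\|u\|_1\le2\sqrt s\|u\|_2$ and $\|u\|_{\hat\Sigma}^2\le2C_1\sqrt{\log p/m}\,\|u\|_1$.

Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cN}$,
$$\|v\|_{\hat\Sigma}\ge\tfrac14\|v\|_\Sigma-9\max_j\Sigma_{jj}^{1/2}\sqrt{\log p/N}\,\|v\|_1\quad\text{for all }v .$$
For small $\varepsilon_n$ the failure probability is at most $1/(8p)$, and these inequalities give $\|u\|_\Sigma\le C\sqrt{\varepsilon_n}$.

Given $\check\beta_{kl}$, the value $H_{kl}(\bar\mu_{kl})$ is $N(0,\|\check\beta_{kl}\|_\Sigma^2/(2m))$. Since $\Delta_{kl}^2\le s$, it is $O(\sqrt{\varepsilon_n})$ for all pairs, outside a further event of probability $1/(8p)$. In whitened coordinates, dividing $H_{kl}$ by a factor $1+O(\sqrt{\varepsilon_n})$ removes the component of $u$ along $\beta_{kl}$. Thus $H_{kl}$ is $C\sqrt{\varepsilon_n}$-accurate, and Lemma 2(b) gives (C.2).

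Apply (C.2) to one half of the sample, and Theorem 2 with $\alpha=1/(2p)$ to the other. Since $D^2\le\min(K,s)$ and $K\le p$, we have $\delta^2\le C\varepsilon_n$. This proves part (a).

### Step 2: nearly orthogonal classes

From now on $\Sigma=I$. Let $\kappa\in(0,1)$ be a small absolute constant, chosen below, and take $K_0$ large after $\kappa$. Until $\kappa$ is fixed, the constants $c$ and $C$ do not depend on it. Define
$$K\Psi(\theta)=\kappa,\qquad\lambda=\tfrac32\theta,\qquad h=\tfrac1{10}\sqrt{\min(\varepsilon_n,1)},\qquad W=e^{\lambda\theta-\lambda^2/2},\qquad q=\lfloor p/s\rfloor .$$
Then $\log K\le\theta^2\le3\log K$ and $\kappa\theta\le K\phi(\theta)\le2\kappa\theta$. By (C1), $q\ge\sqrt p/2\ge\sqrt K/2$ and $\log q\ge(\log p)/3$. Put also
$$\theta'=\theta-\frac{h(\theta-h)}{3\theta-2h}\in[\theta-h/3,\ \theta],\qquad K_1=\Big\lceil\frac{K\phi(\theta)}{4\phi(\theta')}\Big\rceil\le\frac{K\phi(\theta)}{2\phi(\theta')}\le\frac K2 .$$

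Call a model *admissible* if $\mu_k=\mu_0+\lambda_kv_k$, where

- the $v_k$ are unit vectors, and $r_{kl}=\langle v_k,v_l\rangle$ satisfies $|r_{kl}|\le\theta^{-2}$ for $k\ne l$;
- at most $K_1$ classes are *short*, with $\lambda_k=\lambda-h$, and the others are *long*, with $\lambda_k=\lambda$.

In coding terms, these are nearly orthogonal signals at a rate between the critical rate and capacity (Gallager, 1968). They satisfy (C3), because $1\le\Delta_{kl}^2\le15\log K$.

Let $Q=N(\mu_0,I)$, with density $f_0$, and put $Z=x-\mu_0$ and $Z_k=\langle v_k,Z\rangle$. Set $\theta_k=\theta$ for long classes and $\theta_k=\theta'$ for short ones. The definitions of $\theta'$ and $K_1$ give
$$F_k:=f_k/f_0=We^{\lambda_k(Z_k-\theta_k)},\qquad\sum_k\phi(\theta_k)\le3\kappa\theta. \tag{C.3}$$
Since $|r_{kl}|\le\theta^{-2}$, the $Q$-density of $(Z_k,Z_l)$ is within constant factors of $\phi(z)\phi(z')$ on $[-2\theta,2\theta]^2$.

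**Lemma 4.** *Every admissible model has $KR^*\le CW$.*

**Proof.** We have $KR^*=E_Q(\sum_kF_k-\max_kF_k)$, and
$$\sum_kF_k-\max_kF_k\le\sum_kF_kI\{F_k\le W\}+\sum_{k\ne l}\sqrt{F_kF_l}\,I\{F_k>W,\ F_l>W\}.$$
Since $\phi(\theta_k+y)\le\phi(\theta_k)e^{-\theta_ky}$, the $k$th term of the first sum has mean at most $W\phi(\theta_k)/(\lambda_k-\theta_k)\le CW\phi(\theta_k)/\theta$.

By log-concavity, for $y,y'\ge0$ the density of $(Z_k,Z_l)$ at $(\theta_k+y,\theta_l+y')$ is at most $C\phi(\theta_k)\phi(\theta_l)e^{-(\theta-1)(y+y')}$. As $\lambda/2=3\theta/4$, each term of the second sum has mean at most $CW\phi(\theta_k)\phi(\theta_l)/\theta^2$. Sum these bounds using (C.3). ∎

The next lemma is a standard expression of the fact that weak sparse signals cannot be located.

**Lemma 5.** *Take $s_0$ disjoint blocks of $q$ coordinates. Let $\xi$ have exactly one nonzero entry, equal to $\pm1$, in each block and none elsewhere, with all positions and signs independent and uniform. Observe $Y=a\xi+N(0,I)$, where $a^2\le(\log q)/2$. Let $\xi'$ be a conditionally independent draw from the posterior. Then*
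$$E|\langle\xi,\xi'\rangle|\le s_0q^{-1/4},\qquad E\langle\nu,\xi\rangle^2\le s_0q^{-1/8}$$
*for every possibly randomized function $\nu$ of $Y$ with $\|\nu\|\le1$.*

**Proof.** The posterior factorizes over blocks. Within one block, the position in $\xi'$ is a randomized guess of the position in $\xi$. If the data were pure noise, the guess would be correct with probability $1/q$. The likelihood ratio against pure noise has second moment $e^{a^2}$. By the Cauchy–Schwarz inequality, the guess is correct with probability at most $(e^{a^2}/q)^{1/2}\le q^{-1/4}$. This gives the first bound. Since $|\langle\xi,\xi'\rangle|\le s_0$,
$$E\langle\nu,\xi\rangle^2\le E\|E(\xi\xi^\top\mid Y)\|_F\le\{E\langle\xi,\xi'\rangle^2\}^{1/2}\le s_0q^{-1/8}.\qquad∎$$

### Step 3: the lower bound

Let $s_0=\lfloor s/4\rfloor$. Choose $s_0$ blocks that avoid the first $K$ coordinates, which is possible because $p\ge2K$. Let $\xi_1,\dots,\xi_K$ be independent copies of $\xi/\sqrt{s_0}$. Put
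$$\mu_k=\lambda_*\mathbf e_k+h\xi_k,\qquad\lambda_*=\sqrt{\lambda^2-h^2},$$
where $\mathbf e_k$ is the $k$th coordinate vector. This model lies in $\mathcal P$. It is admissible, with $\mu_0=0$ and no short classes.

Draw $(\xi_k')$ from the posterior given the training data, and mark quantities in the resulting model with a prime. Lemma 5 applies to each class, with $a^2=mh^2/s_0\le(\log p)/20$. Vectors belonging to different classes are independent, so their inner products have absolute mean at most $1/q$. Hence $U_{kl}=\xi_k-\xi_l-\xi_k'+\xi_l'$ satisfies $E\big|\|U_{kl}\|^2-4\big|\le12q^{-1/4}$. With probability at least $1/2$, at least half of the ordered pairs therefore have $\|U_{kl}\|\ge1$.

Fix such a pair and let $x\sim Q$. Consider the event that

- $\langle U_{kl},x\rangle\ge1$;
- the inner products of $x$ with $\xi_k,\xi_l,\xi_k',\xi_l'$ all lie in $[-3,3]$;
- $F_j<e^{-2}W$ for every $j\ne k,l$.

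It does not involve the coordinates $x_k$ and $x_l$. Its probability is at least $\Psi(1)-8\Psi(3)-K\Psi(\theta-2/\lambda)\ge0.1$ when $\kappa$ is small.

Require in addition that $\theta\le x_l\le\theta+1/\theta$ and $h/4\le\log(F_k/F_l)\le h/2$. The second requirement places $x_k$ in an interval of length $h/(4\lambda_*)$ within $C/\theta$ of $\theta$. So the combined event has probability at least $ch\phi(\theta)^2/\theta^2\ge c\kappa^2h/K^2$.

On this event $F_k>F_l$ are the two largest of the $F_j$, so the events for different ordered pairs are disjoint. Also $F_l\geq W/e$, $F_l'\ge W/e$, and
$$\log(F_k'/F_l')=\log(F_k/F_l)-h\langle U_{kl},x\rangle\le-h/2 .$$
If $g(x)\ne k$, then $\max_jF_j-F_g\ge cWh$. If $g(x)=k$, then $\max_jF_j'-F_g'\ge cWh$.

Summing over pairs and using (2.1) and Lemma 4, we get $\rho(g)+\rho'(g)\ge c\kappa^2h^2$ with probability at least $1/2$. The two regrets have the same distribution, so $\rho(g)\ge c\kappa^2h^2/2$ with probability at least $1/4$ under the prior. The same then holds under at least one model in its support. ∎

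## Appendix D. Proof of Theorem 4

Part (a) follows from (C.2) and Theorem 1. For part (b) we keep the notation of Step 2 of Appendix C. The proof has five steps. Step 1 defines a prior, and Step 2 shows that many comparisons miss the weak features. Steps 3 and 4 find a region where such a comparison decides the outcome, and Step 5 adds up the losses.

### Step 1: the prior

Take $s$ disjoint blocks of $q$ coordinates, and choose a uniform position $J_i$ in block $i$. With independent random signs $\zeta_{ki}$, put
$$v_k=s^{-1/2}\sum_{i=1}^s\zeta_{ki}\mathbf e_{J_i}.$$
Choose the set $\mathcal S$ of short classes uniformly among the sets of size $K_1$, and draw $\mu_0\sim N(0,\lambda^2K^2I)$. All these choices are independent. Set $\mu_k=\mu_0+\lambda_kv_k$.

By Hoeffding's inequality and (C1), some $|r_{kl}|$ exceeds $\theta^{-2}$ with probability at most $K^2e^{-s/(2\theta^4)}\le1/K$. Otherwise the model is admissible and lies in $\mathcal P$.

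For a pair $(k,l)$, write $d=d_{kl}=v_k-v_l$, $w=w_{kl}=v_k+v_l$ and $\bar\lambda=(\lambda_k+\lambda_l)/2$. The vectors $d$ and $w$ have disjoint supports, and
$$\gamma_{kl}=\bar\lambda d+\frac{\lambda_k-\lambda_l}2\,w,\qquad\bar\mu_{kl}=\mu_0+\frac{\bar\lambda}2\,w+\frac{\lambda_k-\lambda_l}4\,d. \tag{D.1}$$

### Step 2: what a pair cannot learn

Let $\nu_{kl}$ be the unit vector along the component of $\nabla H_{kl}$ orthogonal to $d_{kl}$, and let $\nu_{kl}=0$ if that component vanishes.

The comparison $H_{kl}$ is a function of $\bar\mu_{kl}$, of $\hat\mu_k-\hat\mu_l=\gamma_{kl}+N(0,2I/m)$, and of further noise independent of these and of the model. We have $\|\bar\mu_{kl}-\mu_0\|\le\lambda$. For a fixed pair and given $\mathcal S$, we may therefore treat $\bar\mu_{kl}$ as an independent $N(0,\lambda^2K^2I)$ vector, changing probabilities by at most $1/K$.

Given $d$ and $\mathcal S$, the vector $\sqrt s\,w/2$ has the law of $\xi$ in Lemma 5, on the blocks where $d$ vanishes. By (D.1), it is observed with $a^2\le mh^2/(2s)\le(\log p)/200$. Lemma 5 and Markov's inequality give
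$$P(|\langle\nu_{kl},w_{kl}\rangle|>1/\theta\mid\mathcal S)\le4\theta^2q^{-1/8}+1/K\le K^{-1/20}. \tag{D.2}$$
For distinct $k,l,j$, the signs of class $k$ are independent of $\nu_{lj}$, the positions and $\mathcal S$ jointly. By Hoeffding's inequality,
$$P(|\langle\nu_{lj},v_k\rangle|>1/\theta\mid\mathcal S)\le2e^{-s/(2\theta^2)}\le K^{-1/20}. \tag{D.3}$$

Let $k$ be long and $l$ short. Call a class $j\ne k,l$ *aligned* if $|\langle\nu_{lj},w_{lj}\rangle|$ or $|\langle\nu_{lj},v_k\rangle|$ exceeds $1/\theta$. Call the pair $(k,l)$ *exposed* if

1. $H_{kl}(\bar\mu_{kl})\le0$;
2. $|\langle\nu_{kl},w_{kl}\rangle|\le1/\theta$;
3. at most $K^{39/40}$ classes are aligned.

Choose a long–short pair uniformly at random. By (D.2), (D.3) and Markov's inequality, conditions 2 and 3 fail with probability $o(1)$ as $K\to\infty$.

For condition 1, note that $(d,w)$ and $(d,-w)$ have the same law. By (D.1), once $\bar\mu_{kl}$ is treated as independent, the law of $H_{kl}(\bar\mu_{kl})$ does not depend on which of the two classes is the short one. The two assignments are equally likely, and $H_{lk}=-H_{kl}$. Hence condition 1 holds with probability at least $1/2-1/K$.

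The expected fraction of long–short pairs that are exposed is thus at least $0.49$. This fraction is then at least $1/4$ with probability at least $0.32$. So, with probability at least $1/4$, the model is admissible and a quarter of the long–short pairs are exposed.

Fix such a realization, and suppose also that $\max\rho_{kl}\le1/2$. It suffices to prove the lower bound on $\rho(g)$ in this case. Averaging over the prior then yields the model claimed in the theorem. From now on all probabilities refer to $x\sim Q$.

### Step 3: the comparison within an exposed pair

By Lemma 2(a) and (D.1), a positive multiple of any $H_{kl}$ has gradient $\bar\lambda d+O(1)$ and value $O(1)$ at $\bar\mu_{kl}$. Dividing by the coefficient of $d$, which is at least $\theta$, we may write $H_{kl}=\langle d+u,x-\bar\mu_{kl}\rangle+t$, where
$$u=\|u\|\nu_{kl}\perp d,\qquad\|u\|\le C/\theta,\qquad|t|\le C/\theta .$$
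By (D.1), this is
$$H_{kl}=Z_k-Z_l-\tfrac12(\lambda_k-\lambda_l)(1-r_{kl})+\langle u,Z-\bar\lambda w/2\rangle+t. \tag{D.4}$$

Now let $(k,l)$ be exposed, and put $\eta=\min(h,1/\theta)/20$. Condition on a value of $(Z_k,Z_l)$ in the window
$$0\le Z_l-\theta'\le1/\theta,\qquad-\eta\le Z_k-Z_l-\tfrac12h(1-r_{kl})<0. \tag{D.5}$$
Write $y_k=Z_k-\theta$ and $y_l=Z_l-\theta'$. Since $\theta-\theta'\le h/3$ and $0.49-1/20-1/3>1/10$,
$$0\le y_l,\qquad y_l+h/10\le y_k\le1. \tag{D.6}$$

Condition 1 says that $t\le0$. So $l$ beats $k$ whenever $\langle u,Z-\bar\lambda w/2\rangle\le0$. This always holds if $u=0$. Otherwise condition 2 gives $|\langle u,w\rangle|\le\|u\|/\theta$. The variable $\langle u,Z-\bar\lambda w/2\rangle$ is then conditionally normal, with absolute mean at most $C\|u\|$ and standard deviation at least $\|u\|/2$. Thus $l$ beats $k$ with conditional probability at least an absolute constant $c_1>0$.

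### Step 4: the other classes

We keep conditioning on $(Z_k,Z_l)$ in (D.5). For any vector $z$, the variable $\langle z,Z\rangle$ is conditionally normal, with variance at most $\|z\|^2$ and absolute mean at most $3\theta(|\langle z,v_k\rangle|+|\langle z,v_l\rangle|)$. Suppose that $1\le A\le\theta$, and that $|\langle z,v_k\rangle|$, $|\langle z,v_l\rangle|$ and $\|z\|^2-1$ are all at most $CA/\theta^2$. Then
$$Q\big(\langle z,Z\rangle\ge\theta_j-CA/\theta\ \big|\ Z_k,Z_l\big)\le\Psi(\theta_j-C'A/\theta)\le e^{C''A}\phi(\theta_j)/\theta. \tag{D.7}$$

Fix $j\ne k,l$, and let $u$ now be the vector in (D.4) for the pair $(l,j)$. Put $A=\theta$ if $j$ is aligned and $A=1$ otherwise. In both cases $|\langle u,w_{lj}\rangle|$ and $|\langle u,v_k\rangle|$ are at most $CA/\theta^2$. Since $u\perp d_{lj}$, we have $\langle u,v_l\rangle=\langle u,v_j\rangle=\langle u,w_{lj}\rangle/2$. So $z=v_j-u$ satisfies the hypotheses of (D.7).

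By (D.4), if $l$ fails to beat $j$, then
$$\langle v_j-u,Z\rangle\ge Z_l+\tfrac12(\lambda_j-\lambda_l)(1-r_{lj})-CA/\theta\ge\theta_j-CA/\theta .$$
The last inequality uses $Z_l\ge\theta'$, and also $\theta'+0.49h\ge\theta$ when $j$ is long. By (D.7), (C.3) and condition 3, the conditional probability that $l$ fails to beat some $j\ne k,l$ is at most
$$C\kappa+K^{39/40}e^{C\theta}\phi(\theta')/\theta\le C\kappa+K^{-1/40}e^{C'\theta}=C\kappa+o(1).$$
Applying (D.7) with $z=v_j$ and $A=1$ shows that $Z_j\ge\theta_j$ for some $j\ne k,l$ with conditional probability at most $C\kappa$.

Now fix $\kappa$, and then $K_0$, so that these two probabilities add up to at most $c_1/2$. Let $\mathcal E_{kl}$ be the event that (D.5) holds, $l$ beats every other class, and $Z_j<\theta_j$ for all $j\ne k,l$. At every point of the window, its conditional probability is at least $c_1/2$.

On $\mathcal E_{kl}$ the method selects $l$, and $k$ is the only long class with $Z_k\ge\theta$. These events are therefore disjoint for different exposed pairs.

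### Step 5: the total loss

Put $b=h\theta$. By (C.3) and (D.6), on $\mathcal E_{kl}$,
$$\max_jF_j-F_g\ge F_k-F_l\ge We^{\lambda y_k}(1-e^{-\lambda h/10})\ge cWe^{\lambda y_k}\min(b,1).$$
On the window, the density of $(Z_k,Z_l)$ is at least $c\,\phi(\theta)\phi(\theta')e^{-\theta y_k}$, and $(\lambda-\theta)y_k\ge b/20$. The window has area $\eta/\theta=\min(b,1)/(20\theta^2)$. Each exposed pair thus contributes at least
$$cW\theta^{-2}\phi(\theta)\phi(\theta')\min(b,1)^2e^{b/20}$$
to the integral in (2.1).

The number of exposed pairs is at least $K_1(K-K_1)/4\ge K^2\phi(\theta)/\{32\phi(\theta')\}$. Using $K\phi(\theta)\ge\kappa\theta$ and Lemma 4, we obtain
$$\rho(g)\ge c\kappa^2\min(b,1)^2e^{b/20}\ge\cosh(c'b)-1$$
for a small absolute constant $c'$. Since $b\ge\sqrt{\min(\varepsilon_n,1)\log K}/10$, the proof is complete. ∎

## References

Abramovich F, Pensky M. Classification with many classes: challenges and pluses. Journal of Multivariate Analysis. 2019; 174:104536.

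Beygelzimer A, Langford J, Ravikumar P. Error-correcting tournaments. 2009. arXiv:0902.3176.

Bing X, Li B, Wegkamp M. A new regression lens on multi-class classification. 2026 version. arXiv:2402.14260.

Cai TT, Liu W. A direct estimation approach to sparse linear discriminant analysis. Journal of the American Statistical Association. 2011; 106:1566–1577.

Cai TT, Zhang L. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. Journal of the Royal Statistical Society, Series B. 2019; 81:675–705.

Chernozhukov V, Chetverikov D, Kato K. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probability Theory and Related Fields. 2015; 162:47–70.

Diakonikolas I, Iakovidis G, Ma M. Polynomial-time robust multiclass linear classification under Gaussian marginals. 2026. arXiv:2605.21428.

Fan J, Fan Y. High dimensional classification using features annealed independence rules. The Annals of Statistics. 2008; 36:2605–2637.

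Fan J, Feng Y, Tong X. A road to classification in high dimensional space: the regularized optimal affine discriminant. Journal of the Royal Statistical Society, Series B. 2012; 74:745–771.

Friedman JH. Another approach to polychotomous classification. Technical report, Stanford University; 1996.

Gallager RG. Information Theory and Reliable Communication. New York: Wiley; 1968.

Hastie T, Tibshirani R. Classification by pairwise coupling. The Annals of Statistics. 1998; 26:451–471.

Klivans AR, O'Donnell R, Servedio RA. Learning geometric concepts via Gaussian surface area. In: 49th IEEE Symposium on Foundations of Computer Science; 2008. p. 541–550.

Landau HG. On dominance relations and the structure of animal societies: III. Bulletin of Mathematical Biophysics. 1953; 15:143–148.

Luo R, Qi X. Asymptotic optimality of sparse linear discriminant analysis with arbitrary number of classes. Scandinavian Journal of Statistics. 2017; 44:598–616. Theorem numbering follows arXiv:1508.01131.

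Mai Q, Yang Y, Zou H. Multiclass sparse discriminant analysis. Statistica Sinica. 2019; 29:97–111.

Mai Q, Zou H, Yuan M. A direct approach to sparse discriminant analysis in ultra-high dimensions. Biometrika. 2012; 99:29–42.

Nazarov F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1807. Berlin: Springer; 2003. p. 169–187.

Pan R, Wang H, Li R. Ultrahigh-dimensional multiclass linear discriminant analysis by pairwise sure independence screening. Journal of the American Statistical Association. 2016; 111:169–179.

Raskutti G, Wainwright MJ, Yu B. Restricted eigenvalue properties for correlated Gaussian designs. Journal of Machine Learning Research. 2010; 11:2241–2259.

Shao J, Wang Y, Deng X, Wang S. Sparse linear discriminant analysis by thresholding for high dimensional data. The Annals of Statistics. 2011; 39:1241–1265.

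Vershynin R. High-Dimensional Probability. Cambridge: Cambridge University Press; 2018.
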